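\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\ff}{{\bf f}}
\newcommand{\bg}{{\bf g}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\ba}{{\bf a}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Near-Linear Computation of Regularized Wasserstein Distance\\ by Running Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinkhorn divergence compares two probability vectors through an entropically regularized transport problem. Motamed showed that, for vectors of length $n$ and a cost that splits into asymptotically smooth one-dimensional terms, Sinkhorn's algorithm can be run in $\cO(n\log^2 n)$ operations per iteration and $\cO(n\log^3 n)$ in total. His proof rests on hierarchical matrices. We obtain the same bounds, at the same approximation tolerance, from the remainder formula for interpolation and a telescoping sum. Each column of a one-dimensional kernel matrix is nearly a piecewise polynomial with $\cO(\log n)$ pieces, and piecewise polynomials can be added by accumulating their jumps from left to right. No tree, block partition or recurrence is needed. We also bound the error that the approximation causes in the divergence itself.
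\end{abstract}

{\bf keywords} optimal transport, Sinkhorn divergence, asymptotically smooth kernels, running sums

\section{Introduction}

Wasserstein distance compares two probability measures by the least cost of moving one onto the other. It is widely used in imaging, learning and inverse problems, but it is expensive to compute outside one dimension; see e.g.\ \cite{PC}.

Sinkhorn divergence \cite{Cuturi} is a regularized substitute that can be computed by alternately scaling the rows and columns of a kernel matrix \cite{Sinkhorn}. For measures on $n$ points, $\cO(\varepsilon^{-2}\log n)$ iterations approximate the transport cost to within $\varepsilon$ \cite{DGK}. Almost all the work lies in the two dense matrix-vector products of each iteration.

Motamed \cite{Motamed} reduced the cost of these products from $\cO(n^2)$ to $\cO(n\log^2 n)$ for a class of costs that contains the $L^p$ costs on grids, and so obtained the total $\cO(\varepsilon^{-2}n\log^3 n)$. He first splits the kernel matrix into one-dimensional factors. Each factor is then partitioned by a quadtree under an admissibility condition, its admissible blocks are compressed to low rank, and the cost is found by solving two coupled recurrences. The other arguments we know for kernels of this generality, by tree codes, multipole expansions or wavelets \cite{BH,GR,ABCR}, also set up a hierarchy of intervals shared by all columns of the matrix.

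The purpose of this paper is to show that the columns need not share anything. We approximate each column separately by a piecewise polynomial with its own breakpoints. The resulting matrix is
$$
\sum_{m=0}^{r-1} X^m L B_m ,
$$
where $r$ is logarithmic, $X$ is diagonal, $L$ forms running sums, and each $B_m$ has logarithmically many nonzeros per column. The complexity can be read off this formula. Both ingredients, interpolation on a geometric mesh and running sums for piecewise polynomial kernels, are old and are credited in Section~\ref{sec:sink}. Our contribution is the observation that together they prove the whole theorem.

Section~\ref{sec:OT} fixes notation and discusses earlier work. Section~\ref{sec:alg} states and proves the theorem. Section~\ref{sec:acc} adds an error bound for the computed divergence, which is not part of the result of \cite{Motamed}, and Section~\ref{sec:con} concludes. An appendix treats grids with arbitrary spacing.

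\section{Transport distances and their regularization}\label{sec:OT}

\subsection{Wasserstein distance}

Let $\ff,\bg\in\R^n_+$ be probability vectors carried by points ${\bf x}_1,\dots,{\bf x}_n$ and ${\bf y}_1,\dots,{\bf y}_n$ in bounded subsets of $\R^d$. Let $C_{ij}\ge0$ be the cost of moving unit mass from ${\bf x}_i$ to ${\bf y}_j$. Write $U(\ff,\bg)$ for the set of nonnegative matrices with row sums $\ff$ and column sums $\bg$, and put $\langle P,C\rangle=\sum_{i,j}P_{ij}C_{ij}$. When the cost is the $p$-th power of a distance, the Wasserstein distance is given by $W_p^p=\min_{P\in U(\ff,\bg)}\langle P,C\rangle$.

\subsection{Sinkhorn divergence}\label{sec:sink}

For $\lambda>0$, let $P_\lambda$ minimize $\langle P,C\rangle+\lambda^{-1}\sum_{i,j}P_{ij}\log P_{ij}$ over $U(\ff,\bg)$. The Sinkhorn divergence is $S_{p,\lambda}=\langle P_\lambda,C\rangle^{1/p}$. Below, $\odot$ and $\oslash$ are entrywise product and quotient, and $\exp$ and $\log$ act entrywise. Set
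$$
Q=\exp(-\lambda C),\qquad \hat Q=C\odot Q .
$$
The minimizer has the form $P_\lambda=\diag(\uu_*)\,Q\,\diag(\vv_*)$ with nonnegative vectors $\uu_*,\vv_*$ \cite{Cuturi}, so $S_{p,\lambda}^p=\uu_*^\top\hat Q\vv_*$.

\medskip\noindent
{\bf Sinkhorn's algorithm.} Starting from $\vv_0=\bg$, one computes
\begin{equation}\label{iter}
\uu_t=\ff\oslash(Q\vv_{t-1}),\qquad \vv_t=\bg\oslash(Q^\top\uu_t),\qquad t=1,\dots,K,
\end{equation}
and finally evaluates $\uu_K^\top\hat Q\vv_K$. Following \cite{DGK}, the number of iterations in \cite{Motamed} is $K=\cO(\varepsilon^{-2}\log n)$.

\medskip\noindent
{\bf Earlier fast products.} The splitting of a separable cost into one-dimensional factors was used in \cite{Solomon}. Special kernels admit special methods. Translation invariant kernels can be applied by fast Fourier transforms; see e.g.\ \cite{LPP}. For the $L^1$ cost there are exact two-term recurrences; see \cite{FINOM} and its references. Gimbutas, Marshall and Rokhlin \cite{GMR} apply the kernel $1/(x-y)$ by two sweeps along the line, after approximating it by a sum of exponentials through generalized Gaussian quadrature. Their analysis also uses interpolation on a geometric mesh. These methods all exploit the particular form of the kernel.

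Running sums for piecewise polynomial kernels are known in image filtering \cite{Heckbert,Boxlets,KHB} and in density estimation \cite{LW}. Lemma~\ref{lem:sum} below is a matrix form of that device. Edelman and Persson \cite{EP} describe the multipole method itself as a prefix-style addition of functions, organized on a tree.

\section{A running-sum algorithm for Sinkhorn divergence}\label{sec:alg}

\subsection{Main assumptions and result}

\begin{definition}[\cite{Hackbusch,Motamed}]
A kernel $\kappa:\R\times\R\to\R$ is asymptotically smooth if, for some constants $c_0,\alpha,\beta$ and $s\in\R$,
\begin{equation}\label{smooth}
|\partial_x^m\kappa(x,y)|\le c_0\,m!\,\alpha^m m^\beta\,|x-y|^{-m-s},\qquad x\ne y,\quad m\ge1 .
\end{equation}
\end{definition}

Since $m^\beta\le2^{|\beta|m}$, we may enlarge $\alpha$ and take $\beta=0$ and $\alpha\ge1$. We assume the following.

\begin{itemize}
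\item[A1.] The points form two tensor grids with $n_k\ge2$ nodes in direction $k$, where $n=n_1\cdots n_d$. In multi-index notation,
$$
C_{ij}=\sum_{k=1}^d c_k\bigl(x^{(k)}_{i_k},y^{(k)}_{j_k}\bigr)
$$
with symmetric functions $c_k\ge0$.
\item[A2.] The kernels $\kappa_k=e^{-\lambda c_k}$ and $\hat\kappa_k=c_ke^{-\lambda c_k}$ are asymptotically smooth.
\item[A3.] For some constant $b\ge1$, each node $y^{(k)}_j$ has at most $b$ nodes $x^{(k)}_i$ at distance less than $n_k^{-b}$.
\end{itemize}

A1 and A2 are the assumptions of \cite{Motamed}, with the Kronecker sum written entry by entry and without the requirement that $c_k$ be a metric. A3 holds for regular grids, which are the setting of that paper: its cost analysis presupposes their block pattern. Nothing is lost for other grids with that pattern. If $s\le0$, the appendix removes A3 altogether. If $s>0$, the logarithmic rank bound of \cite{Motamed} uses that compressed blocks are separated by at least $n_k^{-\cO(1)}$. As only $\cO(1)$ entries per column are left uncompressed, this implies A3.

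Let $Q^{(k)}$ and $\hat Q^{(k)}$ be the $n_k\times n_k$ matrices of values of $\kappa_k$ and $\hat\kappa_k$ at the nodes. The exponential of a sum is a product, so A1 gives
\begin{equation}\label{kron}
Q=Q^{(d)}\otimes\dots\otimes Q^{(1)},\qquad
\hat Q=\sum_{k=1}^d Q^{(d)}\otimes\dots\otimes\hat Q^{(k)}\otimes\dots\otimes Q^{(1)} .
\end{equation}

We count arithmetic operations, comparisons and kernel evaluations at unit cost and, as in \cite{Motamed}, ignore rounding. The nodes of each direction lie in an interval of length $D\ge1$. Implied constants in this section depend only on $D$, $b$ and the constants in \eqref{smooth}. The main result of \cite{Motamed}, which is derived in its Section~3.2 without a numbered statement, reads as follows.

\begin{theorem}\label{thm}
Assume A1--A3 and let $0<\delta\le1$. There are matrices $Q^{(k)}_\delta$ and $\hat Q^{(k)}_\delta$ with
$$
\|Q^{(k)}-Q^{(k)}_\delta\|_F\le\delta,\qquad \|\hat Q^{(k)}-\hat Q^{(k)}_\delta\|_F\le\delta,\qquad k=1,\dots,d,
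$$
such that Sinkhorn's algorithm, run with the matrices $Q_\delta,\hat Q_\delta$ formed from them by \eqref{kron}, costs
\begin{itemize}
\item $\cO\bigl(n\log n\,\log(n/\delta)\bigr)$ for each iteration, and
\item $\cO\bigl(n\log n\,\log^2(n/\delta)\bigr)$ for the construction of the factors and the final evaluation.
\end{itemize}
In particular, if $\delta$ is fixed or $\delta\ge n^{-\cO(1)}$, an iteration costs $\cO(n\log^2n)$, and a complete run with $K=\cO(\varepsilon^{-2}\log n)$ iterations, $0<\varepsilon\le1$, costs $\cO(\varepsilon^{-2}n\log^3n)$.
\end{theorem}

\noindent
{\bf $L^p$ cost functions.} For $c_k(x,y)=|x-y|^p$ with real $p\ge1$, A2 follows from Cauchy's estimate. Let $\rho=|x-y|>0$. On the complex disc $|z-\rho|\le\rho/(2p)$ we have $|\arg z|\le\pi/(4p)$, so $|e^{-\lambda z^p}|\le1$. Also $|z^p|\le e^{1/2}\rho^p$ there. Hence \eqref{smooth} holds with $c_0=2$, $\alpha=2p$ and $\beta=0$, where $s=0$ for $\kappa_k$ and $s=-p$ for $\hat\kappa_k$. These constants do not depend on $\lambda$.

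\subsection{Piecewise polynomial approximation of Sinkhorn iterations}

This subsection is the entire proof of Theorem~\ref{thm}.

\subsubsection{Step 1: reduction to one dimension}

This step is as in \cite{Solomon,Motamed}. The $i$-th entry of $(A^{(d)}\otimes\dots\otimes A^{(1)}){\bf w}$ is
$$
\sum_{j_d}A^{(d)}_{i_dj_d}\cdots\sum_{j_1}A^{(1)}_{i_1j_1}\,w_{j_1\dots j_d}.
$$
Carry out the sums one at a time. The $k$-th takes $n/n_k$ products with $A^{(k)}$, one for each value of the other $d-1$ indices. The transpose is handled in the same way with transposed factors.

\subsubsection{Step 2: one-dimensional products by running sums}

Fix a direction $k$, put $N=n_k$, and call its sorted nodes $x_1<\dots<x_N$ and $y_1<\dots<y_N$.

\begin{lemma}\label{lem:sum}
Suppose that each column of $G\in\R^{N\times N}$ is divided into at most $\nu$ runs of consecutive rows, and that on each run $G_{ij}$ is the value at $x_i$ of a given polynomial of degree less than $r$. Then $G$ and $G^\top$ can be applied to a vector in $\cO(r\nu N)$ operations.
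\end{lemma}

\begin{proof}
Let $\phi_{ij}$ be the polynomial of the run containing entry $(i,j)$, and let $\phi_{0j}=0$. Define $(B_m)_{ij}$ to be the coefficient of $x^m$ in $\phi_{ij}-\phi_{i-1,j}$. It vanishes unless a run begins at $(i,j)$, so $B_m$ has at most $\nu N$ nonzeros. Let $X=\diag(x_1,\dots,x_N)$, and define $L$ by $(L{\bf w})_i=w_1+\dots+w_i$. By telescoping, $(LB_m)_{ij}$ is the coefficient of $x^m$ in $\phi_{ij}$. Therefore
\begin{equation}\label{sum}
G=\sum_{m=0}^{r-1}X^mLB_m,\qquad G^\top=\sum_{m=0}^{r-1}B_m^\top L^\top X^m .
\end{equation}
A product with $B_m$ or $B_m^\top$ costs $\cO(\nu N)$. A running sum in either direction costs $\cO(N)$, and so does forming and applying each successive power of $X$.
\end{proof}

\begin{proposition}\label{prop:1d}
Let $\kappa$ be asymptotically smooth, let the nodes satisfy A3, and let $A=[\kappa(x_i,y_j)]$. For some $r=\cO(\log(N/\delta))$, one can construct in $\cO(r^2N\log N)$ operations a matrix $A_\delta$ with $\|A-A_\delta\|_F\le\delta$ such that products with $A_\delta$ and $A_\delta^\top$ cost $\cO(rN\log N)$.
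\end{proposition}

\begin{proof}
Let $I$ be an interval at distance $\rho>0$ from $y$, of length $|I|\le\rho/(2\alpha)$. Let $\phi$ be the polynomial of degree less than $r$ that interpolates $\kappa(\cdot,y)$ at any $r$ distinct points of $I$. For each $x\in I$, the remainder formula and \eqref{smooth} give a point $\xi\in I$ with
\begin{equation}\label{local}
|\kappa(x,y)-\phi(x)|\le\frac{|I|^r}{r!}\,|\partial_x^r\kappa(\xi,y)|\le c_0\,2^{-r}\,|\xi-y|^{-s}.
\end{equation}

Put $h=N^{-b}$ and $\gamma=1+1/(2\alpha)$. In column $j$, replace $\kappa(\cdot,y_j)$ by such an interpolant on each of the $\cO(\log N)$ intervals
\begin{equation}\label{mesh}
y_j\pm[\rho,\gamma\rho),\qquad \rho=h,\ \gamma h,\ \gamma^2h,\ \dots,\qquad \rho\le D .
\end{equation}
By A3, these intervals miss at most $b$ nodes $x_i$. Keep the entries at those nodes, each as a run of length one with a constant polynomial. This defines $A_\delta$, and Lemma~\ref{lem:sum} applies to it with $\nu=\cO(\log N)$.

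On the intervals \eqref{mesh} we have $h\le|\xi-y_j|\le2D$. Take
\begin{equation}\label{degree}
r=\lceil\log_2(c_1N/\delta)\rceil,\qquad c_1=\max\{1,\ c_0h^{-s},\ c_0(2D)^{-s}\}\le N^{\cO(1)} .
\end{equation}
By \eqref{local}, every entry then has error at most $\delta/N$, so $\|A-A_\delta\|_F\le\delta$. Finally, each of the $\cO(N\log N)$ intervals needs $\cO(r^2)$ operations to find the coefficients of its interpolant and to locate its rows by binary search.
\end{proof}

\subsubsection{Computational cost}

\begin{proof}[Proof of Theorem~\ref{thm}]
Apply Proposition~\ref{prop:1d} to the $2d$ kernels of A2. Since $n_k\le n$ and $\sum_k\log n_k=\log n$, the construction costs $\cO(n\log n\,\log^2(n/\delta))$. By Step~1, applying a Kronecker product of these factors, or its transpose, costs
$$
\sum_{k=1}^d\frac n{n_k}\,\cO\bigl(n_k\log n_k\,\log(n_k/\delta)\bigr)=\cO\bigl(n\log n\,\log(n/\delta)\bigr).
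$$
An iteration \eqref{iter} uses two such products, and the final evaluation uses $d\le\log_2n$ of them.
\end{proof}

\subsection{Algorithm}\label{sec:steps}

Given tolerances $\delta$ and $\theta$, the method is as follows.
\begin{enumerate}
\item For each of the $2d$ kernels, interpolate every column on the intervals \eqref{mesh}, with $r$ from \eqref{degree}. Store the jumps of the coefficients as sparse matrices $B_0,\dots,B_{r-1}$.
\item Run \eqref{iter} with $Q_\delta$, applying \eqref{sum} in one direction at a time. Stop when
$$\|\uu_t\odot(Q_\delta\vv_t)-\ff\|_1\le\theta .$$
\item Return $\sigma=\uu_t^\top\hat Q_\delta\vv_t$ as the approximation of $S_{p,\lambda}^p$.
\end{enumerate}

\begin{remark}
The gain claimed here is in the proof. Formula \eqref{sum} cancels large monomial coefficients, so a literal implementation may need extended precision. The one-time construction also carries one more logarithm than the hierarchical one, although it stays within the same total bound.
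\end{remark}

\section{Accuracy of the computed divergence}\label{sec:acc}

Theorem~\ref{thm}, like the analysis in \cite{Motamed}, controls the error in the kernel factors and counts operations. It does not say how small $\delta$ must be for $Q_\delta$ to be positive or for $\sigma$ to be accurate. We now supply such a bound. Viewing the approximate kernel as the kernel of a perturbed cost follows \cite{ABRW}, and the iteration count adapts the argument of \cite{DGK}.

For positive probability vectors or matrices, write $\KL(P\|P')=\langle P,\log P-\log P'\rangle$. We use Pinsker's inequality $\KL(P\|P')\ge\frac12\|P-P'\|_1^2$, where the norm is entrywise.

\begin{proposition}\label{prop:acc}
Let $\Gamma=\max\{1,\max_{i,j}C_{ij}\}$, $R=\lambda\Gamma+1$, $0<\theta\le1$ and $\delta=\theta e^{-\lambda\Gamma}/(4d)$. Then $Q_\delta$ is positive, the algorithm of Section~\ref{sec:steps} stops within $2\lceil2R/\theta\rceil$ iterations, and
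$$
|\sigma-S_{p,\lambda}^p|\le\Gamma\theta+\min\Bigl\{\Gamma\sqrt{2R\theta},\ \frac{\log n+2R\theta}{\lambda}\Bigr\}.
$$
\end{proposition}

\begin{proof}
{\it Perturbation.} Corresponding entries of $Q^{(k)}$ and $\hat Q^{(k)}$ are $q=e^{-\lambda c}$ and $qc$, with $0\le c\le\Gamma$. Their approximations are therefore $q(1+\eta)$ and $q(c+\hat\eta)$ with $|\eta|,|\hat\eta|\le\theta/(4d)$. Thus $|\log(1+\eta)|\le\theta/(2d)$ and $|(c+\hat\eta)/(1+\eta)-c|\le\Gamma\theta/d$. So $Q_\delta$ is positive. With $E=\log(Q_\delta\oslash Q)$, summing over $k$ gives
\begin{equation}\label{pert}
|E_{ij}|\le\theta/2,\qquad |(\hat Q_\delta\oslash Q_\delta-C)_{ij}|\le\Gamma\theta .
\end{equation}

Discard the indices where $\ff$ or $\bg$ vanishes, since the scaling vectors vanish there too. Any two entries of $Q_\delta$, and any two of $Q$, have ratio at most $e^R$. Hence each of the vectors
$$
\ba_t=\log(\uu_t\oslash\ff)=-\log(Q_\delta\vv_{t-1}),\qquad
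\ba_*=\log(\uu_*\oslash\ff)=-\log(Q\vv_*)
$$
has its entries in an interval of length $R$. The matrix $P_t=\diag(\uu_t)Q_\delta\diag(\vv_t)$ has column sums $\bg$. Call its row sums $\ff_t$, and put $e_t=\|\ff_t-\ff\|_1$. The entries of $\ff_t-\ff$ add up to zero, so
\begin{equation}\label{osc}
|\langle\ff_t-\ff,\ba\rangle|\le Re_t/2\qquad\text{for }\ba\in\{\ba_*,\ba_1,\ba_2,\dots\}.
\end{equation}

{\it Number of iterations.} Let the iteration continue indefinitely, and set $\Phi_t=\langle\ff,\ba_t\rangle+\langle\bg,\log\vv_t\rangle$. The vector $\bg'=\vv_t\odot(Q_\delta^\top\uu_{t+1})$ has total mass one, and
$$
\Phi_{t+1}-\Phi_t=\KL(\ff\|\ff_t)+\KL(\bg\|\bg')\ge e_t^2/2 .
$$
For $\tau>t$, \eqref{osc} gives
$$
0\le\KL(P_t\|P_\tau)=\Phi_t-\Phi_\tau+\langle\ff_t-\ff,\ba_t-\ba_\tau\rangle\le\Phi_t-\Phi_\tau+Re_t .
$$
So the tails $\Lambda_t=\sum_{\tau\ge t}e_\tau^2$ satisfy $\Lambda_t\le2Re_t$. As long as $\Lambda_{t+1}>0$,
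$$
\frac1{\Lambda_{t+1}}-\frac1{\Lambda_t}\ge\frac{e_t^2}{\Lambda_t^2}\ge\frac1{4R^2}.
$$
Hence $\Lambda_{t+1}\le4R^2/t$, and one of $e_{t+1},\dots,e_{2t}$ is at most $2R/t$. Taking $t=\lceil2R/\theta\rceil$ proves the iteration bound.

{\it Error.} Now let $t$ be the stopping index, so that $e_t\le\theta$. By \eqref{pert}, $\sigma=\langle P_t,\hat Q_\delta\oslash Q_\delta\rangle$ is within $\Gamma\theta$ of $\langle P_t,C\rangle$. It remains to bound $\langle\Delta,C\rangle$ for $\Delta=P_t-P_\lambda$. This matrix has zero column sums, row sums $\ff_t-\ff$, and $\|\Delta\|_1\le2$. Pinsker's inequality in both directions gives
$$
\|\Delta\|_1^2\le\langle\Delta,\log P_t-\log P_\lambda\rangle=\langle\ff_t-\ff,\ba_t-\ba_*\rangle+\langle\Delta,E\rangle\le2R\theta ,
$$
which yields the first term of the minimum.

For the second, put $M=\log(P_t\oslash\ff\bg^\top)$ and $M_*=\log(P_\lambda\oslash\ff\bg^\top)$. Then
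\begin{equation}\label{two}
\begin{aligned}
\lambda\langle\Delta,C\rangle&=-\langle\Delta,M\rangle+\langle\ff_t-\ff,\ba_t\rangle+\langle\Delta,E\rangle\\
&=-\langle\Delta,M_*\rangle+\langle\ff_t-\ff,\ba_*\rangle .
\end{aligned}
\end{equation}
Since $(P_t)_{ij}\le g_j$, we have $\langle P_\lambda,M\rangle\le-\sum_if_i\log f_i\le\log n$. Also $\langle P_t,M\rangle=\KL(P_t\|\ff\bg^\top)\ge0$. So $-\langle\Delta,M\rangle\le\log n$. In the same way, $(P_\lambda)_{ij}\le f_i$ gives $\langle\Delta,M_*\rangle\le\log n$. The first line of \eqref{two} now bounds $\lambda\langle\Delta,C\rangle$ from above and the second from below. With \eqref{pert} and \eqref{osc} we get $\lambda|\langle\Delta,C\rangle|\le\log n+2R\theta$.
\end{proof}

\noindent
{\bf Choice of parameters.} Let $\Gamma$ be bounded, and suppose we want $|\sigma-S_{p,\lambda}^p|\le\varepsilon\le1$.

If $\lambda$ is fixed, as in the experiments of \cite{Motamed}, take $\theta$ to be a small multiple of $\varepsilon^2$. Then $K=\cO(\varepsilon^{-2})$ and $\log(n/\delta)=\cO(\log(n/\varepsilon))$. For $\varepsilon\ge n^{-\cO(1)}$, the total cost is $\cO(\varepsilon^{-2}n\log^3n)$.

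To approximate the unregularized problem one takes $\lambda=4\varepsilon^{-1}\log n$ \cite{DGK}. Suppose that the constants in A2 are uniform in $\lambda$, as they are for $L^p$ costs. Then $\theta=\varepsilon/(8\Gamma)$ suffices, which gives $K=\cO(\varepsilon^{-2}\log n)$ and $\log(n/\delta)=\cO(\varepsilon^{-1}\log n)$. The total is $\cO(\varepsilon^{-3}n\log^3n)$, which is again $\cO(n\log^3n)$ for each fixed accuracy. The extra factor $\varepsilon^{-1}$ comes from the very small tolerance $\delta$, and the rank formula of \cite{Motamed} incurs it too at that tolerance. Neither that paper nor this one proves that a fixed tolerance gives an accurate output for such large $\lambda$.

\section{Conclusion}\label{sec:con}

The near-linear complexity of Sinkhorn's algorithm for separable, asymptotically smooth costs does not depend on hierarchical matrices. Separability reduces each product to the line. There the nodes are ordered, so running sums can add piecewise polynomials whose breakpoints are unrelated. It would be useful to find an equally short argument that also controls rounding errors.

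\section*{Appendix}

Here we remove the spacing condition when $s\le0$. This covers the $L^p$ costs on all bounded tensor grids. The halving below is a one-dimensional form of the semi-separated pair decomposition \cite{Varadarajan}.

\begin{lemma}
If $\kappa$ is symmetric and satisfies \eqref{smooth} with $s\le0$, then Proposition~\ref{prop:1d} holds without A3.
\end{lemma}

\begin{proof}
Let $z_1<\dots<z_{N'}$, with $N'\le2N$, be the distinct points among the $x_i$ and $y_j$. Since $A$ is a submatrix of $Z=[\kappa(z_i,z_j)]$, it suffices to treat $Z$ with entrywise error $\delta/N$.

Separate the points into two halves by a number $\mu$ lying strictly between the halves. Assign each pair with a member on either side to the member farther from $\mu$, and to the right one in a tie. The partners that a point $z$ acquires are consecutive and lie in the interval with endpoints $\mu$ and $2\mu-z$. The length of this interval equals its distance from $z$. Repeat within each half. Every pair is assigned exactly once, and every point receives at most $\lceil\log_2N'\rceil$ intervals.

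Let $F_{ij}=Z_{ij}$ if the pair $\{z_i,z_j\}$ is assigned to $z_j$, and $F_{ij}=0$ otherwise. By symmetry, $Z$ is the sum of its diagonal, $F$ and $F^\top$. Cut each interval into $\lceil2\alpha\rceil$ equal parts and interpolate on each part. Use these polynomials for the assigned entries and the zero polynomial elsewhere. By \eqref{local} and $s\le0$, the error is at most $c_02^{-r}(2D)^{-s}$, which is at most $\delta/N$ for some $r$ of order $\log(N/\delta)$. Each column has $\cO(\log N)$ runs, so Lemma~\ref{lem:sum} applies to the approximation of $F$ and to its transpose. The construction cost is counted as before.
\end{proof}

\end{document}
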